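# A Short Proof of the Error Bound for Learning From Imperfect Instructors in Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the theorem of Virani, Phoha, and Ray that bounds the bias of a measurement model learned from another sensor's noisy labels. Their argument relies on a limit theorem for recursive kernel estimators. Here, that theorem is replaced by one inequality for a single update, which is then summed. The resulting bound has an explicit constant and holds in every dimension and for all positive label counts. The original smoothness assumption has two standard readings, and both are treated. A counterexample shows that ordinary differentiability alone is not enough.**

***Index Terms*— Bias, Fourier inversion, label noise, recursive kernel density estimation.**

## I. Introduction

A NEW sensor can be trained with labels supplied by an existing sensor, called its instructor, even if some of the labels are wrong. Virani, Phoha, and Ray [1] do this by keeping one recursive density estimate per label and inverting the known matrix that mixes the classes. Their main result [1, Th. 7] bounds the bias for class $i$, uniformly in the observation, by

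$$O\Big(\sum_j|\beta_{ij}|\,n_j^{-\gamma r}\Big).$$

Here $[\beta_{ij}]$ is the inverse matrix, $n_j$ counts the occurrences of label $j$, $\gamma$ is the bandwidth exponent, and $r$ is the order of the kernel. This paper proves that bound directly.

### A. Motivation

The analytic work in [1] is delegated to a theorem of Wegman and Davies [2, Th. 1(b)], which identifies the limit of the normalized bias at a fixed point. Written out in full, this route must

1) find the limit of the normalized bias of one update;
2) transfer the limit to a weighted average of updates;
3) evaluate the limit of the normalized bandwidth sums; and
4) make the conclusion uniform in the observation, which a pointwise limit does not do by itself.

The value of the limit is then discarded, since only its order is needed. Starting from an inequality removes all four steps.

### B. Prior Work

The recursive estimator is due to Wolverton and Wagner [3]. Parzen [4, Sec. 4] expressed the bias of a kernel estimator as a Fourier integral and computed its limit. Using that integral for finite-sample bounds is also established practice for nonrecursive estimators. Tsybakov [5, Sec. 1.3] bounds the integrated squared bias through the supremum $\kappa$ used below, and Hjort and Ushakov [6] bound the integrated and maximal mean squared errors through characteristic functions.

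The closest direct arguments for the recursive estimator are those of Gu and Lafferty [7, Sec. 3.1] and Comte and Marie [8, Prop. 2.3]. Both use a Taylor expansion and assume that the kernel has finite moments, the lower ones vanishing. These conditions are not among the assumptions of [1]. Bounding the bias update by update appears in [8], and comparing the bandwidth sum with an integral appears in [7].

### C. Contributions

The tools just listed are not new. This paper combines them into a proof of [1, Th. 7] that consists of one Fourier inequality and one sum. It needs no passage to a limit, in contrast to [1] and [2], and no expansion or kernel moments, in contrast to [7] and [8].

That proof reads the derivative in the smoothness assumption in Parzen's sense. If the ordinary derivative is meant, the statement in [1] is false without a further condition on the kernel. For that reading, the bound is proved by the familiar Taylor argument under a moment condition. For nonnegative kernels, the condition is shown to be necessary, and to hold automatically when $r=2$.

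## II. Learning Problem Formulation

As in [1, Th. 7], there is one instructor, so its index is omitted. Let $X\in\mathcal X=\{1,\dots,L\}$ be the state, $Y\in\mathbb R^d$ the measurement of the new sensor, and $\widehat X$ the label from the instructor. Every label in $\mathcal X$ has positive probability, and the instructor may also abstain. The triples $(X,Y,\widehat X)$ at different times are independent and identically distributed, and $Y$ is independent of $\widehat X$ given $X$.

Let $p_i$ be the density of $Y$ given $X=i$, and let $\tilde p_j$ be its density given $\widehat X=j$. Densities are defined on all of $\mathbb R^d$, and continuous versions are used whenever they exist. The task is to estimate $p_i$.

Let $n_j=n_j^t$ be the number of times label $j$ occurs up to time $t$. Since the bound depends on these counts, $E$ denotes expectation given the labels up to time $t$. Conditioning only on the counts gives the same result, because the mean in (9) below depends on the labels only through the counts.

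## III. Technical Approach

This section recalls the estimator of [1] and then bounds its bias.

### A. Relation Between Conditional Densities

Put $\alpha_{ji}=P(X=i\mid\widehat X=j)$. Conditional independence gives $\tilde p_j=\sum_i\alpha_{ji}p_i$. If $\mathbf A=[\alpha_{ji}]$ has the inverse $[\beta_{ij}]$, then

$$p_i=\sum_{j=1}^L\beta_{ij}\,\tilde p_j. \tag{1}$$

### B. Recursive Density Estimation

Let $K$ be a kernel, let $h(n)$ be a bandwidth sequence, and write $K_h(x)=h^{-d}K(x/h)$. When the measurement $y^t$ arrives with label $j$, only the estimate for that label changes:

$$n_j^t\,\tilde p_j^{\,t}(y)=(n_j^t-1)\,\tilde p_j^{\,t-1}(y)+K_{h(n_j^t)}(y-y^t). \tag{2}$$

The estimate of $p_i$ is $p_i^t=\sum_j\beta_{ij}\tilde p_j^{\,t}$. Let $Y_{j,k}$ be the $k$th measurement with label $j$. Since (2) telescopes,

$$p_i^t(y)=\sum_{j=1}^L\frac{\beta_{ij}}{n_j}\sum_{k=1}^{n_j}K_{h(k)}(y-Y_{j,k}). \tag{3}$$

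### C. Analysis

Write $g^*(u)=\int e^{-\mathrm iu\cdot x}g(x)\,dx$ and $\|g\|_\infty=\sup_y|g(y)|$. Let $\|D^rg\|_\infty$ be the supremum of the absolute $r$th directional derivative over all points and unit directions. The assumptions are numbered as in [1].

*Assumption 1:* The kernel $K$ is Borel measurable, bounded, and integrable, and $|x||K(x)|\to0$ as $|x|\to\infty$.

*Assumption 2:* For some positive integer $r$, the limit

$$k_r=\lim_{u\to0}\frac{1-K^*(u)}{|u|^r} \tag{4}$$

is finite, and each $f=\tilde p_j$ has an $r$th derivative in either of the following senses.

(a) *Parzen's sense:* $\int|u|^r|f^*(u)|\,du<\infty$.

(b) *Ordinary sense:* $f$ is $r$ times differentiable with $\|D^rf\|_\infty<\infty$. In this case, $\int|x|^r|K(x)|\,dx<\infty$ is also required.

*Assumption 3:* $h(n)=bn^{-\gamma}$, where $b>0$ and $0<\gamma<1$.

*Assumption 4:* $\gamma r<1$.

*Remark 5 (Meaning of the Derivative):* Assumption 2 in [1] says only that the $r$th derivative exists. The limit formula quoted in the appendix of [1] is the recursive form of Parzen's formula, in which that derivative is the absolutely convergent integral

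$$-\frac1{2\pi}\int e^{\mathrm iuy}|u|^rf^*(u)\,du.$$

Its existence is exactly (a). Case (b) serves the reader who takes [1] to mean a bounded ordinary derivative. The Appendix shows that neither boundedness nor the moment condition can be deleted from (b).

The ratio in (4) is bounded near the origin because it has a limit. It is bounded elsewhere because $|K^*|\le\int|K|$. Therefore

$$\kappa=\sup_{u\ne0}\frac{|1-K^*(u)|}{|u|^r}<\infty. \tag{5}$$

*Lemma 6 (One Update):* Under Assumptions 1 and 2, each $f=\tilde p_j$ satisfies

$$\|K_h*f-f\|_\infty\le C_jh^r\qquad\text{for all }h>0, \tag{6}$$

where

$$C_j=\begin{cases}\dfrac{\kappa}{(2\pi)^d}\displaystyle\int|u|^r|f^*(u)|\,du&\text{in case (a)},\\[3mm] \mu\,\|D^rf\|_\infty,\quad \mu=\dfrac1{r!}\displaystyle\int|x|^r|K(x)|\,dx,&\text{in case (b)}.\end{cases}$$

*Proof in Case (a):* Since $|f^*|\le1$, condition (a) makes $f^*$ integrable. Fourier inversion and (5) give

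$$\|K_h*f-f\|_\infty\le\frac1{(2\pi)^d}\int|K^*(hu)-1|\,|f^*(u)|\,du\le C_jh^r.\qquad\blacksquare$$

*Proof in Case (b):* Put $\Lambda g=\int Kg-g(0)$, and let $T_g$ be the Taylor polynomial of $g$ of degree $r-1$ at the origin. Taylor's inequality gives

$$|\Lambda g-\Lambda T_g|\le\mu\,\|D^rg\|_\infty. \tag{7}$$

First take $g(x)=e^{-\mathrm iu\cdot x}$, so that $\Lambda g=K^*(u)-1$. By (5) and (7), in multi-index notation,

$$\Big|\sum_{|m|<r}\frac{(-\mathrm iu)^m}{m!}\,\Lambda(x^m)\Big|\le(\kappa+\mu)|u|^r.$$

A polynomial of degree less than $r$ that is $O(|u|^r)$ at the origin is zero. Hence $\Lambda(x^m)=0$ for $|m|<r$, and the term $\Lambda T_g$ in (7) always vanishes. Now (7) with $g(x)=f(y-hx)$ is (6). ∎

*Theorem 7 (Main Result):* Let Assumptions 1–4 hold, and let $\mathbf A$ be invertible. For every $i\in\mathcal X$ and every time $t$ at which the counts are positive,

$$\sup_y\big|p_i(y)-Ep_i^t(y)\big|\le\frac{b^r}{1-\gamma r}\sum_{j=1}^LC_j\,|\beta_{ij}|\,(n_j^t)^{-\gamma r}. \tag{8}$$

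In particular, the left side is $O\big(\sum_j|\beta_{ij}|(n_j^t)^{-\gamma r}\big)$, which is the assertion of [1, Th. 7].

*Proof:* Given the labels, $Y_{j,k}$ has density $\tilde p_j$, by independence across time. Taking expectations in (3) and subtracting (1) gives

$$Ep_i^t-p_i=\sum_{j=1}^L\frac{\beta_{ij}}{n_j}\sum_{k=1}^{n_j}\big(K_{h(k)}*\tilde p_j-\tilde p_j\big). \tag{9}$$

By (6), the term in parentheses is at most $C_jb^rk^{-\gamma r}$ in absolute value. Since

$$\frac1n\sum_{k=1}^nk^{-\gamma r}\le\frac1n\int_0^nx^{-\gamma r}\,dx=\frac{n^{-\gamma r}}{1-\gamma r},$$

the bound (8) follows. ∎

*Remark 8 (Equal Label Counts):* If every count equals $n$, then (1) and (9) give

$$Ep_i^t=\frac1n\sum_{k=1}^nK_{h(k)}*p_i.$$

This is exactly the mean of the estimator trained on $n$ correctly labeled measurements of class $i$. Thus the factor $\sum_j|\beta_{ij}|$ in the sample-size comparison of [1, Remark 9] comes from the upper bound. With equal counts, label noise adds no bias.

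## IV. Example and Discussion

Consider the model simulated in [1, Sec. IV], with a single instructor. The two class densities are Gaussian with unit variance, and the instructor errs with probability $\varepsilon=\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Choose equal priors, the standard Gaussian kernel, and $\gamma<1/2$.

Then $r=2$, $\kappa=1/2$, and $|\tilde p_j^*(u)|\le e^{-u^2/2}$. Case (a) therefore holds with $C_j\le C=1/(2\sqrt{2\pi})$. The first row of $\mathbf A^{-1}$ is $(1-\varepsilon,-\varepsilon)/(1-2\varepsilon)$, so for all $n_1,n_2\ge1$,

$$\|p_1-Ep_1^t\|_\infty\le\frac{b^2}{1-2\gamma}\big(0.246\,n_1^{-2\gamma}+0.047\,n_2^{-2\gamma}\big).$$

The constant in (8) cannot be reduced in general. With a perfect instructor in the same model, $C_1=C$. At the mode of $p_1$, one update has absolute bias

$$\frac{1-(1+h^2)^{-1/2}}{\sqrt{2\pi}}\sim Ch^2\qquad(h\to0),$$

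and all these biases have the same sign. By (9), the ratio of the two sides of (8) tends to one as $n_1\to\infty$.

## V. Summary and Conclusion

The bound of [1] follows by estimating the bias of one update and summing. No asymptotic theory of recursive estimators is needed, and uniformity in the observation and an explicit constant come with the proof. Two matters lie outside this paper.

1) *Signed Kernels With Heavy Tails:* For densities with only a bounded ordinary derivative, the Appendix determines exactly which nonnegative kernels give the stated rate. Signed kernels with an infinite $r$th absolute moment are not classified.
2) *Random Error:* Like [1, Th. 7], Theorem 7 concerns the bias. Remark 8 indicates that the cost of an imperfect instructor should be measured through the variance as well.

## Appendix

This appendix justifies the conditions in Assumption 2(b). It is not used in the proof of Theorem 7.

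Mere existence of the derivative is insufficient for every kernel. Take a perfect instructor and a smooth unbounded density $p_1$, such as a sum of increasingly tall and narrow bumps at the positive integers. By (3), $Ep_1^t$ is bounded, so the left side of (8) is infinite.

The next result concerns the moment condition.

*Proposition 9:* Let $K\ge0$ satisfy Assumption 1 and (4), and let Assumption 3 hold.

1) If $r\ge2$, then $r=2$ and $\int|x|^2K(x)\,dx<\infty$.
2) If $r=1$ and $\int|x|K(x)\,dx=\infty$, then there is a compactly supported, continuously differentiable density $f$ such that, for a perfect instructor and $p_1=f$,
$$n_1^{\gamma}\,\big|p_1(0)-Ep_1^t(0)\big|\to\infty\qquad(n_1\to\infty).$$

*Proof:* 1) By (4), $\int K=K^*(0)=1$. For a unit vector $v$, Fatou's lemma gives

$$\frac12\int(v\cdot x)^2K(x)\,dx\le\liminf_{s\to0}\int\frac{1-\cos(sv\cdot x)}{s^2}K(x)\,dx=\lim_{s\to0}\frac{\operatorname{Re}\,(1-K^*(sv))}{s^2}.$$

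The right side is finite if $r=2$. It is zero if $r>2$, which is impossible for a probability density $K$.

2) Define

$$M(h)=\int_{1\le|x|\le1/h}|x|K(x)\,dx,\qquad\omega(s)=\big(1+M(2s)\big)^{-1/2},\qquad\omega(0)=0.$$

The function $M$ is continuous and nonincreasing, and $M(h)\to\infty$ as $h\to0$. Hence $\omega$ is continuous and nondecreasing on $[0,\infty)$. Let $\chi\ge0$ be smooth, compactly supported, and equal to one on the unit ball. Set

$$f(x)=c\,\chi(x)\int_0^{|x|}\omega(s)\,ds,$$

where $c>0$ makes $f$ a density. Then $f(0)=0$, and $f$ is continuously differentiable because $\omega(0)=0$.

For $1\le|x|\le1/h$, keeping the upper half of the range of integration gives $f(-hx)\ge\frac c2h|x|\,\omega(h/2)$. Since $K$ and $f$ are nonnegative,

$$(K_h*f)(0)\ge h\,G(h),\qquad G(h)=\frac{c\,M(h)}{2\sqrt{1+M(h)}}.$$

The function $G$ is nonincreasing and tends to infinity as $h\to0$. For a perfect instructor, $\mathbf A$ is the identity, so all terms of (9) are nonnegative at $y=0$. Keeping those with $k>n_1/2$ yields

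$$n_1^\gamma\big(Ep_1^t(0)-p_1(0)\big)\ge\frac b2\,G\big(b(n_1/2)^{-\gamma}\big)\to\infty.\qquad\blacksquare$$

Part 2 applies to the Cauchy kernel $K(x)=1/(\pi(1+x^2))$ on $\mathbb R$. This kernel satisfies Assumption 1, and $K^*(u)=e^{-|u|}$ gives $r=k_1=1$. Together with Theorem 7, the proposition shows that a nonnegative kernel satisfying Assumption 1 and (4) gives the rate of [1] for all densities with a bounded $r$th derivative if and only if its $r$th absolute moment is finite.
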